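# Revealed Concern for Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

I ask what bets on observable outcomes reveal about an agent who uses the average robust control criterion of Lanzani (2025), when there are finitely many outcomes and no bets on models. At a single date, if the prior is unrestricted, they bound the concern for misspecification only from below: every higher concern generates exactly the same preference under another prior. One round of Bayesian learning restores identification. With at least three outcomes, I axiomatize the dynamic model with positive concern, within smooth variational preferences, using only bets on the next outcome. If the revealed prior satisfies a rank condition, which three generic models do, two axioms on how stake-adjusted valuations respond to data deliver relative entropy, a concern common to all models, and Bayes rule. No sure-thing principle is needed. For priors bounded away from the boundary of the simplex, the rank condition is also necessary for this conclusion. In particular, two full-support models never suffice.

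## 1 Introduction

An agent who distrusts their probabilistic models faces two uncertainties. They do not know which model is best, and they fear that even the best one is wrong. In Lanzani (2025), a prior $\mu$ describes the first and a number $\lambda$, the concern for misspecification, describes the second. The agent averages robust control evaluations over the models, updates $\mu$ by Bayes rule, and adjusts $\lambda$ to how well the models have performed. That adjustment decides whether limit actions are expected utility, robust control, or maxmin best replies.

To take this theory to data, an analyst has to tell $\lambda$ apart from $\mu$. Lanzani's axiomatization does so by letting the agent bet on the identity of the best model. Such a bet can be settled when a model is the composition of an urn. It is much harder to settle when a model is a Phillips curve that the agent already regards as false. Can the concern for misspecification be measured, and the theory tested, with bets on the next outcome alone?

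I answer this question for a finite outcome space and exogenous data. At a single date, measurement fails. For example, an agent whose only model is that a coin is fair, and whose concern is $\lambda$, ranks *all* bets on the next toss in the same way as an agent with a Beta$(1/2,1/2)$ prior and concern $2\lambda$. Theorem 1 shows that this is general. Unless the preference is expected utility, the concerns that represent it form a half-line $[\lambda_*,\infty)$. Requiring the models to be bounded away from the boundary of the simplex selects $\lambda_*$, but even then no finite set of choices gives an upper bound. The criterion is nevertheless testable, and Theorem 2 characterizes it through a family of inclusion-exclusion inequalities.

Learning solves the measurement problem. Theorem 3 expresses the concern as the limit of a ratio of three prices of small bets, two elicited before an observation and one after. For small enough stakes, the same three prices already bound the concern from above.

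The main results concern the testable content of the dynamic model. I start from smooth variational preferences over bets on the next outcome, one for each history, with at least three outcomes and mild regularity conditions. Stakes are measured in a history-dependent unit, which can be recovered from the preferences. I impose two dynamic axioms. First, the agent does not expect their valuations to drift. Second, the rate at which they trade a payment on "$y$, then $z$" against a payment on "$z$, then $y$" does not depend on the data. Together with a sure-thing principle for that rate, these axioms characterize the dynamic model with strictly positive concern (Theorem 4).

Theorem 5 shows that the sure-thing principle is often redundant. If the prior revealed by the agent's forecasts satisfies a rank condition, the two dynamic axioms already imply that the penalty is relative entropy, that the concern is the same for all models, and that the agent is a Bayesian learner of i.i.d. models. Three generic models satisfy the condition, and two never do. The condition is sharp. For every prior bounded away from the boundary that violates it, I construct an agent who obeys the two axioms and has no dynamic average robust control representation.

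### 1.1 Related Literature

**Foundations of Robust Control** Strzalecki (2011) characterizes the multiplier preferences of Hansen and Sargent (2001) as the variational preferences (Maccheroni et al., 2006) that satisfy the sure-thing principle. The average criterion is due to Cerreia-Vioglio et al. (2025), who take the set of models as given. The closest result to mine is the axiomatization in the Supplemental Material of Lanzani (2025). It uses bets on models, assumes finitely many models that are uniform on their supports, and has separate axioms for the sure-thing principle within a model, for a uniform concern, and for Bayesian updating. Andrews et al. (2026) also obtain relative entropy from a sure-thing principle and a uniform concern axiom, imposed conditional on a parameter. Kupper and Schachermayer (2009) obtain it from law invariance and time consistency under a given probability. Theorem 5 assumes none of these properties. Van Oosten and Wang (2026) observe that averaging nonlinear evaluations across models can make dispersion of the prior attractive, which is the force behind Theorem 1.

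**Foundations without Bets on Models** Denti and Pomatto (2022) and Klibanoff et al. (2022) axiomatize smooth ambiguity preferences on state spaces in which the state reveals the model, such as spaces of infinite sequences. Here every bet is settled by one draw. For expected utility agents, Fortini et al. (2000) characterize exchangeability through forecasts, and Berti et al. (2004) study the weaker requirement that forecasts be a martingale. My first dynamic axiom adapts the reflection principle of Goldstein (1983) and van Fraassen (1984). The second uses von Neumann's (1951) device for extracting a fair coin from a biased one.

**Discrete Choice** The gradient of the average robust control criterion is formally a mixed logit choice probability, and the static results borrow from that literature. The positive stable mixing in Theorem 1 underlies Cardell's (1997) construction of the nested logit. The resulting identity is also known in the theory of random means (see Vershik et al., 2004). Part 2 of Theorem 2 is a counterpart of the Williams-Daly-Zachary theorem (see McFadden, 1981) and of the approximation theorem of McFadden and Train (2000). Total monotonicity goes back to Choquet (1954), and de Cooman et al. (2008) study it for positively homogeneous functionals. To my knowledge, the consequences for measuring the concern and the dynamic results, Theorems 3-5, are new.

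## 2 Decision Criterion

### 2.1 Preferences at One Date

The set of outcomes $Y$ has $n\ge 2$ elements. Let $\Delta$ be the set of probability vectors on $Y$, and let $\Delta^\circ$ be the set of strictly positive ones. An *act* is a vector $f\in\mathbb R^Y$ of utilities, paid according to the next outcome. I thus take as given an affine utility over lotteries that has range $\mathbb R$ and does not change over time. The vector of ones is $\mathbf 1$, the indicator of $y$ is $\mathbf 1_y$, and $\mathbf 1_{-y}=\mathbf 1-\mathbf 1_y$. Exponentials and logarithms of vectors are taken coordinatewise.

A preference is described by its certainty equivalent $I:\mathbb R^Y\to\mathbb R$. I call $I$ a *niveloid* if it is monotone, $I(0)=0$, and $I(f+k\mathbf 1)=I(f)+k$ for all $k\in\mathbb R$. Niveloids are 1-Lipschitz in the sup norm. Variational preferences correspond to the concave ones, and expected utility to the linear ones.

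For a model $q\in\Delta$ and a concern $\lambda>0$, the robust control evaluation of $f$ is

$$V_\lambda(f,q)=\min_{p\in\Delta}\Big(p\cdot f+\frac{R(p\|q)}{\lambda}\Big)=-\frac1\lambda\log\big(q\cdot e^{-\lambda f}\big),$$

where $R$ is relative entropy. A *prior* is a Borel probability measure $\mu$ on $\Delta$, and the *average robust control* criterion is

$$I_{\lambda,\mu}(f)=\int_\Delta V_\lambda(f,q)\,d\mu(q).\tag{1}$$

A prior is *nondogmatic* if $\mu(\Delta^\circ)>0$, and *interior* if $\operatorname{supp}\mu\subseteq\Delta^\circ$. The first property is what it takes for every finite sequence of outcomes to have positive probability. The second is Assumption 1 of Lanzani (2025) when the true distribution has full support.

### 2.2 Preferences across Histories

A history is a finite sequence of outcomes. The set of histories is $\mathcal H$, the empty history is $\emptyset$, and $hy$ is $h$ followed by $y$. The analyst observes a family $(I_h)_{h\in\mathcal H}$ of certainty equivalents. When $I_h$ is differentiable, the *forecast*

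$$\pi_h=\nabla I_h(0)\in\Delta$$

lists the prices the agent assigns to vanishingly small bets.

**Definition 1.** A *dynamic representation* of $(I_h)_{h\in\mathcal H}$ is a nondogmatic prior $\mu$ and a function $\Lambda:\mathcal H\to\mathbb R_{++}$ such that $I_h=I_{\Lambda(h),\mu(\cdot|h)}$ for all $h$. Here $\mu(\cdot|h)$ is the Bayesian posterior when outcomes are i.i.d. given the model.

Under a dynamic representation,

$$\pi_h=\int q\,d\mu(q|h)\qquad\text{and}\qquad \pi_h(y)\,d\mu(q|hy)=q_y\,d\mu(q|h).\tag{2}$$

Lanzani's *statistically sophisticated* agent has, at every history of length $t\geq1$,

$$\Lambda(h)=\frac{LLR(h,Q)}{ct},\qquad LLR(h,Q)=t\min_{q\in Q}R(\hat p_h\|q),\tag{3}$$

where $Q=\operatorname{supp}\mu$, $c>0$, and $\hat p_h$ is the empirical distribution of $h$.

## 3 Identification

### 3.1 Choices at One Date

A higher concern lowers the value of uncertain acts. A more dispersed prior raises it, because $V_\lambda(f,\cdot)$ is convex. The first result shows that the two effects can cancel for all acts at once.

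**Theorem 1.** *Let $I=I_{\lambda,\mu}$.*

1. *For every $\lambda'>\lambda$ there is exactly one prior $\mu'$ with $I=I_{\lambda',\mu'}$.*
2. *If $I$ is not linear, the set of concerns that represent $I$ with some prior is $[\lambda_*,\infty)$ for some $\lambda_*>0$. If $\mu$ is nondogmatic and $\operatorname{supp}\mu\ne\Delta$, then $\lambda=\lambda_*$.*
3. *If $\mu$ is interior, then for every $\lambda'>\lambda$ and every finite set of acts there is a finitely supported interior prior $\mu''$ such that $I_{\lambda',\mu''}$ agrees with $I$ on those acts.*

The new prior is explicit. Let $\alpha=\lambda/\lambda'$, draw $q$ from $\mu$, and independently draw i.i.d. positive stable variables $(S_y)_{y\in Y}$ with $\mathbb E[e^{-sS_y}]=e^{-s^\alpha}$. Then $\mu'$ is the law of

$$q'_y=\frac{q_y^{1/\alpha}S_y}{\sum_z q_z^{1/\alpha}S_z}.\tag{4}$$

By part 2, an analyst who assumes an interior prior can recover $(\lambda,\mu)$ from the entire preference. By part 3, that assumption does not help to bound the concern from above with finitely many choices.

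**Example 1 (Two Agents and a Coin).** Let $n=2$, let $\mu$ be concentrated on $(1/2,1/2)$, and let $\lambda'=2\lambda$. Each $S_y$ is a multiple of the inverse square of a standard normal variable, so $\mu'$ is Beta$(1/2,1/2)$. This is the pair of agents in the Introduction.

The lower bound $\lambda_*$ has a direct description. Define the soft minimum of two acts by

$$f\wedge_\lambda g=-\frac1\lambda\log\big(e^{-\lambda f}+e^{-\lambda g}\big),$$

and let $\wedge_\infty$ be the coordinatewise minimum. These operations are commutative and associative.

**Definition 2.** Let $\lambda\in(0,\infty]$. A niveloid $I$ is *$\lambda$-totally monotone* if for all $k\ge1$ and all acts $f,g_1,\dots,g_k$,

$$\sum_{K\subseteq\{1,\dots,k\}}(-1)^{|K|}I(f_K)\ge0,\tag{5}$$

where $f_K$ combines $f$ and the acts $(g_i)_{i\in K}$ using $\wedge_\lambda$.

**Theorem 2.** *Let $I$ be a niveloid.*

1. *For $\lambda\in(0,\infty)$, $I=I_{\lambda,\mu}$ for some prior $\mu$ if and only if $I$ is $\lambda$-totally monotone.*
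2. *$I$ is a pointwise limit of average robust control criteria if and only if it is $\infty$-totally monotone. In that case, for every $\lambda>0$ there is a prior $\mu$ with $\sup_f|I(f)-I_{\lambda,\mu}(f)|\le C_n/\lambda$, where $C_n$ depends only on $n$.*

Thus $\lambda_*$ is the least concern at which the inequalities (5) hold, and every lower positive concern is refuted by finitely many certainty equivalents.

The theorem also separates the criterion from other variational preferences. With $k=2$ and $\lambda=\infty$, (5) implies that $I$ is supermodular. The maxmin criterion $\min\{(f_1+f_2)/2,f_3\}$ violates supermodularity at the acts $(2,0,1)$ and $(0,2,1)$, so it cannot even be approximated by (1).

### 3.2 Choices at Two Dates

The agents of Example 1 disagree as soon as they see a toss. After heads, the first forecasts tails with probability $1/2$ and the second with probability $1/4$. One such observation is always enough.

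Fix a history $h$, an outcome $y$, and a stake $\varepsilon>0$. Consider the unit prices

$$a=\frac{I_h(\varepsilon\mathbf 1_y)}{\varepsilon},\qquad b=\frac{I_h(\varepsilon\mathbf 1_{-y})}{\varepsilon},\qquad b'=\frac{I_{hy}(\varepsilon\mathbf 1_{-y})}{\varepsilon}.$$

Let $\theta(x)=(2/x)\log\cosh(x/2)$. This function increases strictly from $0$ to $1$ on $(0,\infty)$, and $\theta(x)\sim x/4$ near $0$.

**Theorem 3.** *If $(I_h)_{h\in\mathcal H}$ has a dynamic representation $(\mu,\Lambda)$, that representation is unique. For every $h$, $y$, and $\varepsilon>0$,*

$$\theta\big(\varepsilon\Lambda(h)\big)\le\frac{1-a-b}{4ab'},\tag{6}$$

*and*

$$\Lambda(h)=\lim_{\varepsilon\downarrow0}\frac{1-a-b}{\varepsilon ab'}=\frac{-\partial^2_{yy}I_h(0)}{\pi_h(y)\big(1-\pi_{hy}(y)\big)}.\tag{7}$$

The quantity $1-a-b$ is the bid-ask spread on a bet on $y$. To first order, it is the stake times the concern times the randomness that remains *within* a model. The last factor equals the probability of seeing $y$ and then something else, which two consecutive forecasts reveal.

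For small stakes the right side of (6) is below one, so three prices give the upper bound that no finite data set from one date can give. Counterfactual histories are not needed. The analyst can elicit $a$ and $b$ for every $y$, wait for the draw, and then elicit $b'$.

## 4 Axiomatization

Throughout this section $n\ge3$, and no representation is assumed.

### 4.1 Axioms and Representation

Let $\mathbb P$ be the law on $Y^{\mathbb N}$ under which the outcome after $h$ has distribution $\pi_h$. Let $\mathbf h_t$ be the random history of length $t$.

**Axiom 1 (Regularity).** *(i) Each $I_h$ is a concave, twice continuously differentiable niveloid with strictly positive partial derivatives, and $I_\emptyset$ is not linear. (ii) There is $\delta>0$ such that $\mathbb P[\min_y\pi_{\mathbf h_t}(y)\ge\delta]\ge\delta$ for all $t$.*

Part (ii) excludes an agent who is sure that they will end up dismissing some outcome.

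Under (1), doubling the concern has the same effect on rankings as doubling all payoffs. I therefore compare histories after a change of units. A *scale* is a function $\kappa:\mathcal H\to\mathbb R_{++}$, and the *stake-adjusted* certainty equivalents are

$$J_h(f)=\kappa_hI_h(f/\kappa_h).$$

The adjustment leaves forecasts unchanged. The remaining axioms refer to a fixed scale, and Corollary 1 shows how to read that scale off the preferences.

**Axiom 2 (Reflection).** *For all $h$ and $f$, $J_h(f)=\sum_y\pi_h(y)J_{hy}(f)$.*

Under Axioms 1 and 2, $(\pi_{\mathbf h_t})_t$ is a bounded $\mathbb P$-martingale, so it converges almost surely to some $\mathbf q\in\Delta$. I call the law of $\mathbf q$ the *revealed prior*.

Next, suppose that at $h$ the agent holds an act $f$ that is paid on the outcome after next. A small extra payment on "$y$, then $z$" raises the expectation of their next stake-adjusted valuation at rate $\pi_h(y)\partial_zJ_{hy}(f)$. The *order odds* compare this with the same payment on "$z$, then $y$":

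$$O^f_h(y,z)=\frac{\pi_h(y)\,\partial_zJ_{hy}(f)}{\pi_h(z)\,\partial_yJ_{hz}(f)}.$$

A cautious agent need not have even odds, since $f$ may pay less on $z$ than on $y$. But if the order of outcomes is pure chance, data contain nothing to learn about it.

**Axiom 3 (Nothing to Learn about Order).** *For all $f,y,z$, the odds $O_h^f(y,z)$ do not depend on $h$.*

**Axiom 4 (Sure-Thing Principle for Order).** *For all $y,z$, the odds $O^f_\emptyset(y,z)$ depend on $f$ only through $(f_y,f_z)$.*

**Theorem 4.** *Let $n\geq 3$ and fix a scale $\kappa$. The following are equivalent:*

1. *$(I_h)_{h\in\mathcal H}$ satisfies Axioms 1-4.*
2. *$(I_h)_{h\in\mathcal H}$ has a dynamic representation $(\mu,\Lambda)$ with $\Lambda=\kappa/c$ for some $c>0$.*

*In this case, $\mu$ is the revealed prior.*

Each positive rule for adjusting the concern is thus characterized, up to a constant, by the unit in which the axioms hold. The scale $\kappa\equiv1$ gives a constant concern. Two other cases follow.

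**Corollary 1.** *Let $n\ge3$.*

1. *Fix $y\in Y$, and let $\kappa^*_h$ be the last expression in (7). A family has a dynamic representation if and only if it satisfies Axiom 1, $\kappa^*$ is strictly positive, and Axioms 2-4 hold for $\kappa^*$.*
2. *Let $Q\subseteq\Delta$ be closed, with $0<LLR(h,Q)<\infty$ for all $h\ne\emptyset$. A family has a dynamic representation with model set $Q$ and concern (3) for some $c>0$ if and only if Axioms 1-4 hold for a scale equal to $LLR(h,Q)/t$ at nonempty histories, and the revealed prior has support $Q$.*

**Remark 1 (The Concern Delivers Bayes Rule).** No axiom says that preferences are invariant to permutations of the history. This is a conclusion, and it fails for expected utility agents. Let $I_h(f)=\pi_h\cdot f$, with $\pi_\emptyset\in\Delta^\circ$ and $\pi_{hy}=(1-2^{-t})\pi_h+2^{-t}\mathbf 1_y$ when $hy$ has length $t$. These forecasts are a martingale bounded away from zero, and all order odds equal one. Every requirement of Axioms 1-4 holds except the nonlinearity of $I_\emptyset$. Yet the first observation receives more weight than the second. Under expected utility the order odds restrict only the means of the posteriors. With a positive concern, varying $f$ restricts all their moments. ▲

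### 4.2 When Learning Implies Relative Entropy

Among the axioms, only Axiom 4 resembles the separability that yields relative entropy in Strzalecki (2011). It can be dropped when the agent has enough to learn.

**Definition 3.** A prior $\mu$ is *rich* if the $n$ functions $q\mapsto1/q_y$, restricted to $\operatorname{supp}\mu\cap\Delta^\circ$, are pairwise nonproportional and span a space of dimension at least three.

The first requirement says that the models disagree about the relative likelihood of any two outcomes. For three full-support models, richness means that the $3\times n$ matrix of reciprocal probabilities has rank three and no proportional columns. This holds on an open set of triples of full measure. Adding models preserves richness. A prior with at most two models is never rich.

**Theorem 5.** *Let $n\ge3$ and fix a scale $\kappa$.*

1. *If $(I_h)_{h\in\mathcal H}$ satisfies Axioms 1-3 and its revealed prior $\mu$ is rich, then it has the dynamic representation $(\mu,\kappa/c)$ for some $c>0$.*
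2. *If $\mu$ is interior and not rich, there is a family that satisfies Axioms 1-3, has revealed prior $\mu$, and has no dynamic representation.*

To see the idea, consider how the agent expects to evaluate acts once learning is complete. Axioms 2 and 3 imply that, if forecasts converge to $q$, the marginal value of a payment on $z$ converges to a multiple of $q_zw_z(f)$. The distortion $w$ is unknown, but it is the same for all models. Marginal values form a gradient, so each model imposes a symmetry restriction on the derivatives of $w$. With a rich prior, the only common solution is $w(f)=e^{-\lambda f}$, up to a factor that does not depend on the outcome. This is the distortion generated by relative entropy.

Each failure of richness leaves room for another solution. If all models agree on the relative likelihood of two outcomes, the agent can trust that likelihood and distrust everything else. If the reciprocals are pairwise nonproportional but span only a plane, there are $n-1$ directions of distortion that are uncorrelated under every distorted model. The agent can then have a different concern in each direction.

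## 5 Discussion

### 5.1 Ambiguity Aversion

Criterion (1) averages the evaluations linearly. A natural extension, in the class of Cerreia-Vioglio et al. (2025), is

$$I_{\gamma,\lambda,\mu}(f)=-\frac1\gamma\log\int e^{-\gamma V_\lambda(f,q)}\,d\mu(q),$$

where $\gamma>0$ measures aversion to uncertainty about the best model. The static identification problem persists when this aversion is weaker than the concern, even if the analyst knows $\gamma$.

**Proposition 1.** *If $0<\gamma<\lambda<\lambda'$, then for every prior $\mu$ there is a prior $\mu'$ with $I_{\gamma,\lambda,\mu}=I_{\gamma,\lambda',\mu'}$.*

Theorems 3-5 are specific to linear averaging. I do not provide their analogues for $\gamma>0$.

### 5.2 Histories with No Concern

The axiomatization requires a strictly positive concern, because no change of units turns an expected utility preference into a robust one. Rule (3) sets the concern to zero when the empirical distribution lies exactly in $Q$. Corollary 1 therefore covers that rule only when $Q$ contains no vector with all coordinates rational, as is the case for almost every finite set of models. For other $Q$, Theorem 4 covers the variant with $1+LLR$ in place of $LLR$, which differs from (3) by $1/(ct)$. Formula (7) itself remains valid at zero concern, where the spread vanishes.

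## A Appendix

For $q\in\Delta$ and $w\in\mathbb R^Y_{++}$, define $\tau(q,w)\in\Delta$ by

$$\tau_z(q,w)=\frac{q_zw_z}{q\cdot w}.$$

Then $\nabla_fV_\lambda(f,q)=\tau(q,e^{-\lambda f})$ and

$$\partial^2_{yy}I_{\lambda,\mu}(0)=-\lambda\int q_y(1-q_y)\,d\mu(q).\tag{8}$$

Set $V_0(f,q)=q\cdot f$. For fixed $f$, $V_\lambda(f,q)$ is jointly continuous on $[0,\infty)\times\Delta$.

**Lemma 1.**

1. *If a finite signed measure $\sigma$ on $\Delta$ satisfies $\int(q\cdot w)^{-1}d\sigma(q)=0$ for all $w\in\mathbb R^Y_{++}$, then $\sigma=0$.*
2. *If $I_{\lambda,\mu}=I_{\lambda,\mu'}$, then $\mu=\mu'$.*
3. *Suppose $I_{\lambda_k,\mu_k}\to I$ pointwise and $\lambda_k\to\lambda\in[0,\infty)$. If $\lambda>0$, then $I=I_{\lambda,\mu}$ for some $\mu$. If $\lambda=0$, then $I$ is linear.*

**Proof.** (1) Take $w=\mathbf 1-\varepsilon v$ and expand in powers of $\varepsilon$. This gives $\int(q\cdot v)^kd\sigma=0$ for all $v\in\mathbb R^Y$ and $k\ge0$. All moments of $\sigma$ vanish, and polynomials are dense in $C(\Delta)$.

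(2) The two priors give the same function $w\mapsto\int\log(q\cdot w)\,d\mu$. The sum of its partial derivatives is $\int(q\cdot w)^{-1}d\mu$, so (1) applies.

(3) Pass to a weakly convergent subsequence of $(\mu_k)$ and use joint continuity. ■

**Proof of Theorem 1.** Let $S$ be positive stable of index $\alpha\in(0,1)$ (see Feller, 1971, Section XIII.6). It is almost surely positive, its law has support $[0,\infty)$, and $\mathbb E[S^r]<\infty$ for every real $r<\alpha$. In particular, $\log S$ is integrable. Comparing Laplace transforms shows that, for every nonzero $v\in\mathbb R^Y_+$,

$$\sum_yv_y^{1/\alpha}S_y\quad\text{has the law of}\quad\Big(\sum_yv_y\Big)^{1/\alpha}S.\tag{9}$$

(1) Let $\alpha=\lambda/\lambda'$ and define $q'$ by (4). Apply (9) with $v_y=q_ye^{-\lambda f_y}$ and with $v=q$. The two terms $\mathbb E[\log S]$ cancel, so

$$\mathbb E\big[\log(q'\cdot e^{-\lambda'f})\,\big|\,q\big]=\frac1\alpha\log(q\cdot e^{-\lambda f}).$$

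Dividing by $-\lambda'$ gives $\mathbb E[V_{\lambda'}(f,q')|q]=V_\lambda(f,q)$. Integrate over $q$. Uniqueness is Lemma 1 (2).

(2) By part 1, the set of representing concerns is an interval unbounded above. By Lemma 1 (3), its infimum $\lambda_*$ is positive and belongs to it.

Let $\mu$ be nondogmatic, so that $I$ is not linear by (8), and suppose $\lambda>\lambda_*$. By uniqueness, $\mu$ is obtained through (4) from the prior $\mu_*$ associated with $\lambda_*$. Since $q'$ and $q$ have the same positive coordinates, $\mu_*(\Delta^\circ)=\mu(\Delta^\circ)>0$. Given any $q\in\Delta^\circ$, the law of $q'$ has support $\Delta$. Hence $\operatorname{supp}\mu=\Delta$.

(3) Let $F$ be the finite set of acts. The prior $\mu'$ of part 1 has $\mu'(\Delta^\circ)=1$. The mean of a bounded random vector in a Euclidean space lies in the convex hull of any set that contains the vector almost surely. So $(I(f))_{f\in F}$ is a finite convex combination of vectors $(V_{\lambda'}(f,q))_{f\in F}$ with $q\in\Delta^\circ$. The weights define $\mu''$. ■

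**Proof of Theorem 2.** (1) *Only if.* For $a>0$, $\log a=\int_0^\infty(e^{-r}-e^{-ra})\,dr/r$. Hence, for positive $a,b_1,\dots,b_k$,

$$-\sum_K(-1)^{|K|}\log\Big(a+\sum_{i\in K}b_i\Big)=\int_0^\infty e^{-ra}\prod_{i=1}^k\big(1-e^{-rb_i}\big)\frac{dr}r\ge0.$$

Set $a=q\cdot e^{-\lambda f}$ and $b_i=q\cdot e^{-\lambda g_i}$, and integrate over $q$.

*If.* Let $\xi$ be a random vector with a smooth, compactly supported density. The function $f\mapsto\mathbb E[I(f+\varepsilon\xi)-I(\varepsilon\xi)]$ is a smooth niveloid. It is $\lambda$-totally monotone because $(f+v)\wedge_\lambda(g+v)=(f\wedge_\lambda g)+v$, and it converges to $I$ as $\varepsilon\to0$. By Lemma 1 (3), I may therefore assume that $I$ is smooth.

Define $\Phi(w)=-\lambda I(-\lambda^{-1}\log w)$ on $\mathbb R^Y_{++}$. Then $\Phi(\mathbf 1)=0$ and $\Phi(rw)=\Phi(w)+\log r$ for $r>0$. Condition (5) says that

$$\sum_K(-1)^{|K|}\Phi\Big(w+\sum_{i\in K}v_i\Big)\le0$$

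for $v_i\in\mathbb R^Y_{++}$, and by continuity for $v_i\in\mathbb R^Y_+$. Letting the increments shrink along coordinate directions gives $(-1)^k\partial_{y_1}\cdots\partial_{y_k}(\partial_z\Phi)\ge0$ for all $k\ge0$ and all indices.

The Bernstein-Hausdorff-Widder-Choquet theorem states that a smooth function on $\mathbb R^Y_{++}$ whose derivatives alternate in this way is the Laplace transform of a positive measure on $\mathbb R^Y_+$ (see Scott and Sokal, 2014, Theorem 2.2). Thus

$$\partial_z\Phi(w)=\int e^{-x\cdot w}d\nu_z(x).$$

Let $\sigma=\sum_z\nu_z$. Symmetry of second derivatives and uniqueness of Laplace transforms give $x_y\,d\nu_z=x_z\,d\nu_y$. Summing over $y$ gives $(x\cdot\mathbf 1)\,d\nu_z=x_z\,d\sigma$.

The Laplace transform of $\sigma$ is finite and homogeneous of degree $-1$. So $\sigma$ is finite on bounded sets, and $\sigma(rB)=r\sigma(B)$ for all Borel $B$ and $r>0$. It follows that $\sigma(\{0\})=0$. It also follows that, in the coordinates $x=rq$ with $q\in\Delta$, we have $d\sigma=dr\,d\mu(q)$, where $\mu(B)=\sigma(\{rq:0<r\le1,\ q\in B\})$. Therefore

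$$\partial_z\Phi(w)=\int_\Delta\frac{q_z}{q\cdot w}\,d\mu(q).$$

Since $w\cdot\nabla\Phi(w)=1$, $\mu$ is a probability measure. Integrating from $\mathbf 1$ gives $\Phi(w)=\int\log(q\cdot w)\,d\mu$, that is, $I=I_{\lambda,\mu}$.

(2) By Theorem 1 and part 1, $I_{\lambda,\mu}$ is $\lambda'$-totally monotone for all finite $\lambda'\ge\lambda$. Letting $\lambda'\to\infty$ shows that it is $\infty$-totally monotone. This property is preserved by pointwise limits.

Conversely, let $I$ be $\infty$-totally monotone. Let $\xi_y=\lambda^{-1}\log E_y$, where the $E_y$ are independent standard exponential variables, and define the niveloid $I^\lambda(f)=\mathbb E[I(f+\xi)-I(\xi)]$. Then

$$\sup_f|I^\lambda(f)-I(f)|\le\frac2\lambda\,\mathbb E\big[\max_y|\log E_y|\big].$$

The variable $e^{\lambda(f_y+\xi_y)}$ is exponential with rate $e^{-\lambda f_y}$, and rates add under minima of independent exponentials. Take independent copies $\xi^0,\dots,\xi^k$ of $\xi$. The coordinatewise minimum of $f+\xi^0$ and $(g_i+\xi^i)_{i\in K}$ then has the law of $f_K+\xi$, where $f_K$ is formed with $\wedge_\lambda$. Apply (5) with $\wedge_\infty$ to these random acts and take expectations. This shows that $I^\lambda$ is $\lambda$-totally monotone, and part 1 applies. ■

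**Proof of Theorem 3.** Let $x=\varepsilon\Lambda(h)$ and $m=\int q_y(1-q_y)\,d\mu(q|h)$. Since $\mu$ is nondogmatic, $m$, $a$, and $b'$ are positive. By (2),

$$m=\pi_h(y)\big(1-\pi_{hy}(y)\big).$$

By Jensen's inequality, $a\le\pi_h(y)$ and $b'\le1-\pi_{hy}(y)$, and both become equalities in the limit $\varepsilon\downarrow0$. So $ab'\le m$ and $ab'\to m$. Directly from (1),

$$\begin{aligned}1-a-b&=\frac1x\int\log\big[(1-q_y+q_ye^{-x})(1-q_y+q_ye^{x})\big]d\mu(q|h)\\&=\frac1x\int\log\big[1+4q_y(1-q_y)\sinh^2(x/2)\big]d\mu(q|h).\end{aligned}$$

For $u\in[0,1]$, concavity gives $\log[1+u\sinh^2(x/2)]\ge2u\log\cosh(x/2)$. Hence $1-a-b\ge4m\theta(x)\ge4ab'\theta(x)$, which is (6). The same display gives $1-a-b=mx+o(x)$, which is the first equality in (7). The second follows from (8).

Thus $\Lambda$ is unique. By (2), every moment $\int q_{y_1}\cdots q_{y_t}d\mu$ is a product of forecasts, so $\mu$ is unique as well. ■

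The next two lemmas describe the families that satisfy Axioms 1-3. A *distortion* is a continuously differentiable map $w:\mathbb R^Y\to\mathbb R^Y_{++}$ with $w(0)=\mathbf 1$ whose ratios $w_z/w_y$ do not change when a constant is added to the act. It is *exponential* if for some $\lambda\in\mathbb R$ we have $w_z(f)/w_y(f)=e^{-\lambda(f_z-f_y)}$ for all $f,y,z$. Write $M(q,f)$ for the Jacobian of $f\mapsto\tau(q,w(f))$. It is jointly continuous on $\Delta\times\mathbb R^Y$.

**Lemma 2.** *Let $\mu$ be nondogmatic and $w$ a distortion. Suppose that $M(q,f)$ is symmetric and negative semidefinite for all $q\in\operatorname{supp}\mu$ and all $f$, and that $M(q,0)\neq0$ for $q\in\operatorname{supp}\mu\cap\Delta^\circ$. Let $U_q$ be the function with $U_q(0)=0$ and gradient $\tau(q,w(\cdot))$. Then the family whose stake-adjusted certainty equivalents are*

$$J_h(f)=\int U_q(f)\,d\mu(q|h)$$

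*satisfies (2) and Axioms 1-3. Its revealed prior is $\mu$, and $O_h^f(y,z)=w_z(f)/w_y(f)$.*

**Proof.** Symmetry of $M$ guarantees that $U_q$ exists, and $U_q(f)=\int_0^1\tau(q,w(sf))\cdot f\,ds$ is continuous in $q$. It is concave and its gradient lies in $\Delta$, so it is a niveloid. Every posterior gives positive probability to $\Delta^\circ$. Hence each $J_h$ has a strictly positive gradient, and the Hessian of $J_\emptyset$ at $0$ has negative trace. Together with the continuity of $M$, this proves Axiom 1 (i).

Since $w(0)=\mathbf 1$, the forecasts are the posterior means, so (2) holds. Axiom 2 follows. Moreover,

$$\pi_h(y)\,\partial_zJ_{hy}(f)=w_z(f)\int\frac{q_yq_z}{q\cdot w(f)}\,d\mu(q|h).$$

The integral is symmetric in $y$ and $z$, which gives the order odds and Axiom 3.

The law $\mathbb P$ is obtained by drawing $q$ from $\mu$ and then drawing outcomes i.i.d. from $q$. By the strong law of large numbers, $q$ is almost surely a function of the outcome sequence. So $\pi_{\mathbf h_t}\to q$ almost surely, and the revealed prior is $\mu$. Choose $\delta>0$ with $\mu(\{\min_yq_y>\delta\})>\delta$. The inequality in Axiom 1 (ii) then holds for all large $t$. The remaining dates involve finitely many strictly positive forecasts, so it holds for all $t$ after reducing $\delta$. ■

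**Lemma 3.** *Suppose Axioms 1-3 hold. Let $\mu$ be the revealed prior, and let $\mu_h$ be the law of $\mathbf q$ conditional on $h$. Then $\mu$ is nondogmatic, and there is a distortion $w$ such that, for all $h,f,y,z$,*

$$O^f_h(y,z)=\frac{w_z(f)}{w_y(f)}\qquad\text{and}\qquad\nabla J_h(f)=\int\tau(q,w(f))\,d\mu_h(q).\tag{10}$$

*Moreover, $M(q,f)$ is symmetric for all $q\in\operatorname{supp}\mu$ and all $f$.*

**Proof.** Every history has positive $\mathbb P$-probability, so $\mu_h$ is well defined. By Axiom 1 (ii) and the portmanteau theorem, $\mu(\{\min_yq_y\ge\delta\})\ge\delta$. So $\mu$ is nondogmatic.

Fix $f$, and write $p_h=\nabla J_h(f)\in\Delta^\circ$. Differentiating Axiom 2 shows that $(p_{\mathbf h_t})_t$ is a bounded martingale. It converges almost surely and in $L^1$ to some $\mathbf g\in\Delta$, and $p_h=\mathbb E[\mathbf g|h]$. Also,

$$\mathbb E\big[\pi_{\mathbf h_t}(y)\,|p_{\mathbf h_ty}(z)-p_{\mathbf h_t}(z)|\big]\le\mathbb E\big[|p_{\mathbf h_{t+1}}(z)-p_{\mathbf h_t}(z)|\big]\to0.$$

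Hence $\pi_{\mathbf h_t}(y)p_{\mathbf h_ty}(z)\to\mathbf q_y\mathbf g_z$ in $L^1$. Let $O^f(y,z)$ be the common value of the odds in Axiom 3. Passing to the limit in their definition gives

$$\mathbf q_y\mathbf g_z=O^f(y,z)\,\mathbf q_z\mathbf g_y\qquad\text{for all }y,z,\text{ almost surely.}\tag{11}$$

Take a sample point at which (11) holds and $\mathbf q\in\Delta^\circ$. Some coordinate of $\mathbf g$ is positive there, so by (11) all are, and

$$O^f(y,z)=\frac{\mathbf g_z/\mathbf q_z}{\mathbf g_y/\mathbf q_y}.$$

Fix $y_0$ and set $w_z(f)=O^f(y_0,z)$. The display gives the first formula in (10). When $f=0$ we have $\mathbf g=\mathbf q$, so $w(0)=\mathbf 1$. By Axiom 1 (i), $w$ is continuously differentiable and unaffected by adding constants to $f$. So it is a distortion.

Equation (11) now reads $\mathbf q_yw_y\mathbf g_z=\mathbf q_zw_z\mathbf g_y$. Summing over $y$ gives $\mathbf g=\tau(\mathbf q,w(f))$ almost surely, which proves the second formula in (10).

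Differentiating that formula shows that the Hessian of $J_h$ at $f$ is $\mathbb E[M(\mathbf q,f)|h]$. Hessians are symmetric, so

$$\mathbb E\big[M(\mathbf q,f)-M(\mathbf q,f)^\top\,\big|\,\mathbf h_t\big]=0\qquad\text{for all }t.$$

Since $\mathbf q$ is a function of the outcome sequence, letting $t\to\infty$ shows that $M(\mathbf q,f)$ is almost surely symmetric. Continuity in $q$ extends this to $\operatorname{supp}\mu$. ■

**Proof of Theorem 4.** $(2)\Rightarrow(1)$. Here $J_h=I_{1/c,\mu(\cdot|h)}$. Take $w(f)=e^{-f/c}$, for which $U_q=V_{1/c}(\cdot,q)$ and $M(q,f)=-(\operatorname{diag}(g)-gg^\top)/c$ with $g=\tau(q,w(f))$. Lemma 2 gives Axioms 1-3 and identifies the revealed prior. The order odds are $e^{-(f_z-f_y)/c}$, so Axiom 4 holds.

$(1)\Rightarrow(2)$. Take $w$ and $(\mu_h)$ from Lemma 3.

**Claim 1.** *There is $\lambda>0$ such that $w$ is exponential with parameter $\lambda$ and $J_h=I_{\lambda,\mu_h}$ for all $h$.*

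*Proof.* By Axiom 4 and invariance to constants, $\log(w_z(f)/w_y(f))=\psi_{yz}(f_z-f_y)$ for continuously differentiable functions $\psi_{yz}$ that vanish at $0$. For distinct $x,y,z$ and all real $s,s'$,

$$\psi_{xy}(s)+\psi_{yz}(s')=\psi_{xz}(s+s').$$

Differentiating in $s$ and in $s'$ gives $\psi'_{xy}(s)=\psi'_{xz}(s+s')=\psi'_{yz}(s')$. Since $n\ge3$, every $\psi_{yz}$ is linear. As $\psi_{yz}(s)=-\psi_{zy}(-s)$, the slope does not depend on the order of the pair. Pairs that share an outcome have the same slope, so there is a common slope $-\lambda$.

By (10), $\nabla J_h(f)=\int\tau(q,e^{-\lambda f})\,d\mu_h$. If $\lambda=0$, then $I_\emptyset$ is linear. If $\lambda<0$, then $\partial^2_{yy}J_\emptyset(0)=-\lambda\int q_y(1-q_y)\,d\mu>0$. Axiom 1 excludes both cases. Integrating the gradient from $0$ completes the proof. □

**Claim 2.** *$\mu_h=\mu(\cdot|h)$ for all $h$.*

*Proof.* Substitute the gradients from (10) into the identity $O^f_h(y,z)=w_z(f)/w_y(f)$. With $v=e^{-\lambda f}$, this gives

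$$\pi_h(y)\int\frac{q_z}{q\cdot v}\,d\mu_{hy}(q)=\pi_h(z)\int\frac{q_y}{q\cdot v}\,d\mu_{hz}(q).$$

Since $\lambda\ne0$, $v$ ranges over all of $\mathbb R^Y_{++}$. By Lemma 1 (1),

$$\pi_h(y)\,q_z\,d\mu_{hy}(q)=\pi_h(z)\,q_y\,d\mu_{hz}(q).$$

Sum over $z$, and use $\sum_zq_z=1$ and $\mu_h=\sum_z\pi_h(z)\mu_{hz}$. The result is $\pi_h(y)\,d\mu_{hy}=q_y\,d\mu_h$, which is Bayes rule. The claim follows by induction on the length of $h$. □

Therefore $I_h(f)=J_h(\kappa_hf)/\kappa_h=I_{\lambda\kappa_h,\mu(\cdot|h)}(f)$. Set $c=1/\lambda$. ■

**Proof of Corollary 1.** Both "if" statements follow from Theorem 4. For the converse in part 1, Theorem 3 gives $\kappa^*=\Lambda$, so Theorem 4 applies with $c=1$. For the converse in part 2, apply it with $\kappa=c\Lambda$. ■

**Proof of Theorem 5.**

*Proof of Part 1.* By Theorem 4, it is enough to verify Axiom 4. Take $w$ from Lemma 3, fix $f$, and let $Q^\circ=\operatorname{supp}\mu\cap\Delta^\circ$. For $q\in Q^\circ$, write

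$$g(q)=\tau(q,w(f)),\qquad B_{zy}=\partial_y\log w_z(f),\qquad\beta_y(q)=\sum_xg_x(q)B_{xy}.$$

The $(z,y)$ entry of $M(q,f)$ is $g_z(q)(B_{zy}-\beta_y(q))$. This matrix is symmetric. Dividing by $g_y(q)g_z(q)$ gives

$$\frac{B_{zy}-\beta_y(q)}{g_y(q)}=\frac{B_{yz}-\beta_z(q)}{g_z(q)}\qquad\text{for all }q\in Q^\circ.\tag{12}$$

Fix $\bar q\in Q^\circ$, and let $T_{yz}=T_{zy}$ be the value of (12) at $\bar q$. Then

$$B_{zy}=\beta_y(\bar q)+g_y(\bar q)T_{yz}.\tag{13}$$

Define functions on $Q^\circ$ by

$$a_y(q)=\frac{\bar q_y}{q_y},\qquad b_y(q)=\frac{\bar q\cdot w(f)}{q\cdot w(f)}\cdot\frac{\beta_y(\bar q)-\beta_y(q)}{g_y(q)}.$$

Substituting (13) into (12) gives $T_{yz}(a_y-a_z)=b_z-b_y$. Add this identity around a triangle of distinct outcomes $x,y,z$. The right sides cancel, leaving

$$(T_{xy}-T_{zx})\,a_x+(T_{yz}-T_{xy})\,a_y+(T_{zx}-T_{yz})\,a_z=0\qquad\text{on }Q^\circ.$$

If $a_x,a_y,a_z$ are linearly independent, then $T_{xy}=T_{xz}$. If they are dependent, richness implies that any two of them span the same plane and that some $a_v$ lies outside it. The triples $(a_x,a_y,a_v)$ and $(a_x,a_z,a_v)$ are then independent, so again $T_{xy}=T_{xv}=T_{xz}$.

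By (13), for all distinct $x,y,z$,

$$\partial_x\log\frac{w_z(f)}{w_y(f)}=B_{zx}-B_{yx}=g_x(\bar q)(T_{xz}-T_{xy})=0.$$

Since $f$ was arbitrary, Axiom 4 holds.

*Proof of Part 2.* Let $Q=\operatorname{supp}\mu$, a compact subset of $\Delta^\circ$.

**Claim 3.** *If the family built in Lemma 2 from $\mu$ and $w$ has a dynamic representation, then $w$ is exponential.*

*Proof.* Forecasts determine the prior of a dynamic representation, so that prior is $\mu$. Hence $J_h=I_{\lambda_h,\mu(\cdot|h)}$ for some numbers $\lambda_h>0$. As in the proof of Lemma 2, the model is almost surely a function of the outcome sequence. So there is a path $(h_t)$ along which the posterior converges weakly to the point mass at some $q\in Q$. Along it, $J_{h_t}\to U_q$ pointwise.

Pass to a subsequence with $\lambda_{h_t}\to\lambda\in[0,\infty]$. As the concern diverges, the robust control evaluation of $f$ converges to $\min_yf_y$ uniformly on $Q$. Since $U_q$ is differentiable, it follows that $\lambda<\infty$. Then $U_q=V_\lambda(\cdot,q)$, so $\tau(q,w(f))=\tau(q,e^{-\lambda f})$ for all $f$. As $q\in\Delta^\circ$, $w$ is exponential. □

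It remains to find a distortion that satisfies the hypotheses of Lemma 2 and is not exponential. There are two cases.

*Case 1: two of the reciprocals are proportional.* Then there are $y\ne z$ and $\rho\in(0,1)$ with $q_y=\rho(q_y+q_z)$ for all $q\in Q$. Let

$$w_y(f)=w_z(f)=e^{-\rho f_y-(1-\rho)f_z},\qquad w_x(f)=e^{-f_x}\quad\text{for }x\ne y,z.$$

For $q\in Q$, the concave function $-\log(q\cdot w(f))$ has gradient $\tau(q,w(f))$. Its second derivative in $f_x$ is negative for every $x\ne y,z$, and such an $x$ exists. So the hypotheses of Lemma 2 hold. The distortion is not exponential, because $w_z/w_y$ is constant and $w_x/w_y$ is not.

*Case 2: the reciprocals are pairwise nonproportional and span a plane.* Fix $\bar q\in Q$. The functions $q\mapsto\bar q_y/q_y$ are distinct, belong to that plane, and equal $1$ at $\bar q$. So they lie on a line. That is, there are distinct numbers $s_y$ and, for every $q\in Q$, an affine function $\ell_q:\mathbb R\to\mathbb R$ such that

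$$q_y=\frac{\bar q_y}{\ell_q(s_y)}\qquad\text{for all }y.$$

Label the outcomes so that $s_1<\dots<s_n$. Each $\ell_q$ is positive on $[s_1,s_n]$.

The construction uses Jacobi's elliptic coordinates. Let $X=\prod_{i=1}^{n-1}(s_i,s_{i+1})$, and for $x\in X$ define

$$m_y(x)=\frac{\prod_i(s_y-x_i)}{\prod_{z\ne y}(s_y-s_z)},\qquad W_y(x)=\frac{m_y(x)}{\bar q_y}.$$

The numerator and denominator of $m_y$ have the same number of negative factors, so $m_y>0$. By partial fractions,

$$\sum_y\frac{m_y(x)}{s-s_y}=\frac{\prod_i(s-x_i)}{\prod_y(s-s_y)}.\tag{14}$$

The function $\sum_y\bar q_y/(s-s_y)$ has a zero $x^0_i$ in each interval $(s_i,s_{i+1})$, and its numerator is monic of degree $n-1$. Comparing with (14) gives $W(x^0)=\mathbf 1$. Define vectors $v^1,\dots,v^{n-1}\in\mathbb R^Y$, which depend on $x$, by

$$v^i_y=\frac{\partial\log W_y(x)}{\partial x_i}=\frac1{x_i-s_y}.$$

**Claim 4.** *For every $x\in X$ and $q\in Q$, the vectors $v^i$ are pairwise uncorrelated under $g=\tau(q,W(x))$ and have positive variance. In particular, $(\mathbf 1,v^1,\dots,v^{n-1})$ is a basis of $\mathbb R^Y$.*

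*Proof.* The probability $g_y$ is proportional to $m_y(x)/\ell_q(s_y)$. So (14) at $s=x_i$ gives $\sum_yg_y\ell_q(s_y)v^i_y=0$. Let $d$ be the slope of $\ell_q$. Writing $\ell_q(s_y)=\ell_q(x_i)-d(x_i-s_y)$ yields $\mathbb E_g[v^i]=d/\ell_q(x_i)$. For $i\ne j$, we have $v^i_yv^j_y=(v^i_y-v^j_y)/(x_j-x_i)$, and therefore

$$\mathbb E_g[v^iv^j]=\frac d{x_j-x_i}\Big(\frac1{\ell_q(x_i)}-\frac1{\ell_q(x_j)}\Big)=\frac{d^2}{\ell_q(x_i)\ell_q(x_j)}=\mathbb E_g[v^i]\,\mathbb E_g[v^j].$$

The variances are positive because $g\in\Delta^\circ$ and no $v^i$ is constant. □

Choose positive numbers $c_1,\dots,c_{n-1}$ that are not all equal. This is possible since $n\ge3$. Define $F:X\to\mathbb R^Y$ by

$$F_y(x)=-\sum_ic_i\log\frac{x_i-s_y}{x^0_i-s_y},$$

so that $F(x^0)=0$ and $\partial F/\partial x_i=-c_iv^i$.

**Claim 5.** *$F$ induces a diffeomorphism from $X$ onto $\mathbb R^Y/\mathbb R\mathbf 1$.*

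*Proof.* By Claim 4, the induced map is a local diffeomorphism. To see that it is proper, let $x$ converge to a boundary point $x^*$ of $X$. Every term of every $F_y$ is bounded below on $X$. Some coordinate of $x^*$ equals some $s_y$, and for this $y$ we have $F_y(x)\to+\infty$. Since $x^*$ has only $n-1$ coordinates, some $s_z$ differs from all of them, and $F_z(x)$ stays bounded. Thus $F_y(x)-F_z(x)\to\infty$.

A proper local diffeomorphism between connected manifolds is a covering map. The target is simply connected, so the map is a diffeomorphism. □

Define $w(f)=W(x)$, where $x$ is the unique point of $X$ for which $f-F(x)$ is constant. This is a smooth distortion. Fix $q\in Q$ and $f$, and write $M=M(q,f)$. Then $M\mathbf 1=0$ and $\mathbf 1^\top M=0$. Differentiating the identity $\tau(q,w(F(x)))=\tau(q,W(x))$ in $x_j$ gives

$$-c_j(Mv^j)_y=g_y\big(v^j_y-\mathbb E_g[v^j]\big),\qquad\text{so}\qquad v^i\cdot Mv^j=-\frac{\operatorname{Cov}_g(v^i,v^j)}{c_j}.$$

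By Claim 4, the bilinear form of $M$ is diagonal in the basis $(\mathbf 1,v^1,\dots,v^{n-1})$, with one zero and $n-1$ negative entries on the diagonal. So $M$ is symmetric, negative semidefinite, and nonzero, as Lemma 2 requires.

If $w$ were exponential with parameter $\lambda$, then $\log W(x)+\lambda F(x)$ would be a multiple of $\mathbf 1$ for every $x$. Differentiating, $(1-\lambda c_i)v^i$ would be a multiple of $\mathbf 1$, so $\lambda c_i=1$ for all $i$. This contradicts the choice of the $c_i$. ■

**Proof of Proposition 1.** Let $\alpha=\lambda/\lambda'$ and $r=\gamma/\lambda'<\alpha$. Define $q'$ by (4), and let $Z$ be the denominator there. By (9),

$$\mathbb E\big[Z^r(q'\cdot e^{-\lambda'f})^{r}\,\big|\,q\big]=(q\cdot e^{-\lambda f})^{\gamma/\lambda}\,\mathbb E[S^r],$$

and $\mathbb E[S^r]$ is finite. Taking $f=0$ shows that $Z^r/\mathbb E[S^r]$ has mean one. Let $\mu'$ be the law of $q'$ under the probability measure with this density. Integrating the display over $q$ gives

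$$\int e^{-\gamma V_{\lambda'}(f,q')}d\mu'(q')=\int e^{-\gamma V_\lambda(f,q)}d\mu(q)$$

for every $f$. ■
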